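# Minimax Regret for Dynamic Treatment Regimes with Unknown Propensity Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic treatment regimes (DTRs) are often learned from health records, where the propensity scores are unknown. For known propensity scores, Laha, Sonabend-W, Mukherjee and Cai bounded the regret of a two-stage direct search method by $n^{-(1+\alpha)/(2+\alpha+p/\beta)}$, up to logarithmic factors and an optimization error. Here $\alpha$ is the noise exponent, $\beta$ is the smoothness of the treatment contrasts, and $p$ is the dimension. They left the case of unknown propensity scores open. We show that their rate is attainable, without logarithmic factors and for any number of stages, with unknown $s$-Hölder propensity scores if and only if $s\ge \beta p/(2\beta+p)$. Nothing is assumed about the covariate distribution, and the baseline outcome is only bounded. Below the threshold, we find the minimax rate for $s\le1$, and the minimax exponent for $s>1$ under a dimension condition. This condition cannot be dropped: two stages can be polynomially harder than one. Under strong separation, regret $O(1/n)$ is attainable for every $s>0$.

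## 1. Introduction

Electronic health records follow many patients through repeated treatment decisions. They are therefore a natural source for learning a dynamic treatment regime, that is, a sequence of rules mapping a patient's history to a treatment. An estimated regime is judged by its regret, the gap between its expected reward and the best possible one.

Regression-based methods estimate the Q-functions or their contrasts (Murphy, 2003; Robins, 2004). Direct search methods instead maximize an inverse propensity weighted estimate of the value (Zhao et al., 2015). Laha et al. (2024) constructed smooth Fisher consistent surrogates for direct search and proved a fast regret bound for the resulting method, DTRESLO. For two stages and neural network classifiers, their Theorem 5 and Corollary 1 bound the regret, with probability $1-e^{-x}$, by
$$
C\max\Big\{(1+x)^2(\log n)^{\frac{6+4\alpha}{2+\alpha}}\,n^{-\frac{1+\alpha}{2+\alpha+p/\beta}},\ \mathrm{Opt}_n\Big\},\tag{1}
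$$
where $\mathrm{Opt}_n$ is the optimization error. Laha et al. (2025) extended this analysis to more stages and treatments.

The assumptions behind (1) are weak, since only the treatment contrasts need to be smooth. However, both papers take the propensity scores to be known, which is unrealistic for health records. Laha et al. (2024, Section 10) ask for the minimax regret without this knowledge, and whether the rate $O(1/n)$ remains possible. We address these questions.

### 1.1. Main contributions

**A regret bound with unknown propensity scores.** Theorem 1 obtains the rate in (1) with unknown $s$-Hölder propensity scores whenever $s\ge s^*=\beta p/(2\beta+p)$. It has no logarithmic factor, covers any fixed number of stages, and does not require knowledge of $\alpha$. It also gives rates for $s<s^*$, and the rate $1/n$ under strong separation. Our estimator differs from DTRESLO and is not computationally efficient.

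**Matching lower bounds.** Theorem 2 shows that the threshold $s^*$ is exact. The bounds match up to constants if $s\ge s^*$ or $s\le1$. For $1<s<s^*$, they match in the exponent under a dimension condition. With two stages, this condition holds if the second stage adds at least as many continuous variables as the first.

**The cost of a second stage.** Theorem 3 shows that, without the dimension condition, two stages can be polynomially harder than one stage with the same dimension and smoothness. This never happens with known propensity scores.

Section 2 sets up the problem, Section 3 states the results, and Section 4 constructs the estimator. Section 5 reviews related work and Section 6 lists open questions. The proofs are in Supplements A–C below.

### 1.2. Notation

The constants $c,C>0$ depend only on fixed parameters and may change between occurrences. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants.

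For $r>0$, the Hölder ball $\mathcal C^r$ on a cube consists of the functions whose derivatives of order less than $r$ are bounded by $C_h$, and whose derivatives of order $\lceil r\rceil-1$ are Hölder continuous with exponent $r-\lceil r\rceil+1$ and constant $C_h$. If a function also has categorical arguments, we impose this for each of their values.

## 2. Mathematical formalism

We observe $n$ independent copies of $(O_1,A_1,\dots,O_K,A_K,Y)$. Here $A_t\in\{\pm1\}$ is a treatment and $Y$ is the total reward. Intermediate rewards are counted among the covariates $O_t$. The history $H_t=(O_1,A_1,\dots,O_t)$ lies in $\mathcal H_t=[0,1]^{p_t}\times\mathcal D_t$, where $\mathcal D_t$ is finite and $1\le p_1\le\dots\le p_K=p$. Thus $p$ is the continuous dimension of the last history, and we read (1) in the same way.

Write $\pi_t(a\mid h)=\mathbb P(A_t=a\mid H_t=h)$ and $e_t(h)=\mathbb E[A_t\mid H_t=h]$. We assume consistency, sequential ignorability, and positivity, $\pi_t\ge C_\pi>0$. The value of a regime $d=(d_1,\dots,d_K)$ is then
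$$
V(d)=\mathbb E\Big[Y\prod_{t}\frac{1[A_t=d_t(H_t)]}{\pi_t(A_t\mid H_t)}\Big],\qquad V^*=\sup_dV(d).
$$
Define $Q_K(h,a)=\mathbb E[Y\mid H_K=h,A_K=a]$ and $Q_t(h,a)=\mathbb E[\max_{a'}Q_{t+1}(H_{t+1},a')\mid H_t=h,A_t=a]$. Write
$$
Q_t(h,a)=\mu_t(h)\{1+a\,g_t(h)\}.\tag{2}
$$
We call $\mu_t$ the baseline and $g_t$ the contrast. In the notation of Laha et al. (2024), $g_t=2\eta_t-1$. Telescoping gives
$$
V^*-V(d)=\sum_t\mathbb E_d\big[2\mu_t|g_t|\,1[d_tg_t<0]\big],\tag{3}
$$
where the functions are evaluated at $H_t$ and $\mathbb E_d$ is the expectation under $d$.

The first three assumptions below are the $K$-stage versions of those behind (1).

**Assumption A.** $1\le Y\le C_y$. The lower bound is a normalization.

**Assumption B (small noise).** $\mathbb P(0<|g_t(H_t)|\le u)\le C_mu^\alpha$ for all $t$ and $u>0$, where $\alpha>0$.

**Assumption C (smooth contrasts).** Each $g_t$ has a version in
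$$\mathcal G_t=\{\gamma\in\mathcal C^\beta(\mathcal H_t):|\gamma|\le (C_y-1)/(C_y+1)\}.$$

**Assumption D (unknown propensity scores).** Each $e_t$ has a version in $\mathcal C^s(\mathcal H_t)$.

In the *known case*, Assumption D is dropped and the $e_t$ are given to the estimator. In either case, let $\mathfrak R_n=\inf_{\hat d}\sup_{\mathbb P}\mathbb E[V^*-V(\hat d)]$ denote the minimax regret over the corresponding class of distributions.

## 3. Regret bounds

Put $\kappa_0=2+p/\beta$, so that $s^*=p/\kappa_0$. Define
$$
\kappa=\begin{cases}\kappa_0&\text{in the known case, or if }s\ge s^*,\\ (\kappa_0+p)/(1+s)&\text{if }1<s<s^*,\\ (\kappa_0+p/s)/2&\text{if }s\le1\text{ and }s<s^*.\end{cases}
$$
Equivalently, under Assumption D,
$$
\kappa=\max\Big\{\kappa_0,\ \frac{\kappa_0+p/(s\wedge1)}{1+(s\vee1)}\Big\}.\tag{4}
$$

**Condition 1.** At least one of the following holds: the propensity scores are known; $K=1$; $s\le1$; or $p_{K-1}\le s\kappa$.

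This condition holds if $s\ge s^*$, because then $s\kappa\ge p$. It also holds for all $s$ if $p_{K-1}\le p/2$, because $s\kappa>p/2$ when $s>1$.

### 3.1. Upper bound

**Theorem 1.** *Suppose Condition 1 holds. There is an estimator $\hat d$, not depending on $\alpha$ or $C_m$, such that for every distribution in the class, all $n\ge1$ and all $x>0$,*
$$
V^*-V(\hat d)\le C\Big(\frac{1+x}{n}\Big)^{\frac{1+\alpha}{\kappa+\alpha}}
$$
*with probability at least $1-e^{-x}$. If Condition 1 fails, this holds with $p_{K-1}/s$ in place of $\kappa$. In both cases, if the $|g_t(H_t)|$ are bounded away from zero (strong separation), the bound improves to $C(1+x)/n$, where $C$ depends on the separation.*

**Remark 1 (surrogate regret).** Laha et al. (2024) state (1) for the regret in a surrogate value $V_\psi$. This replaces each indicator in $V$ by $\phi(A_tf_t(H_t))$, where $\phi$ is positive, $\phi(x)+\phi(-x)=C_\phi$ and $\phi(-\infty)=0$. Theorem 1 bounds that quantity too.

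Indeed, $V_\psi(f)/C_\phi^K$ is the value of the randomized regime that chooses $a$ with probability $\phi(af_t)/C_\phi$. Hence $V_\psi^*=C_\phi^KV^*$. Taking $\hat f_t=b\hat d_t$ with $\phi(-b)\le1/n$ gives $V_\psi^*-V_\psi(\hat f)\le C_\phi^K\{V^*-V(\hat d)\}+C/n$.

### 3.2. Lower bounds

In the rest of this section, $C_\pi\le1/4$, $C_y\ge3$, and $n$ is sufficiently large.

**Theorem 2.** *In the known case, or if $s\ge s^*$ or $s\le1$,*
$$\mathfrak R_n\ge c\,n^{-(1+\alpha)/(\kappa+\alpha)}.$$
*If $1<s<s^*$, then $\mathfrak R_n\ge c_\zeta\, n^{-(1+\alpha)/(\kappa+\alpha)-\zeta}$ for every $\zeta>0$.*

Since $\kappa>\kappa_0$ exactly when $s<s^*$, the two theorems give the following.

**Corollary 1.** *Suppose the propensity scores are unknown.*

1. *For every $K$ and all dimensions, $\mathfrak R_n\asymp n^{-(1+\alpha)/(2+\alpha+p/\beta)}$ if $s\ge s^*$. If $s<s^*$, then $\mathfrak R_n$ is larger by a power of $n$.*
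2. *For every $K$ and all dimensions, if $s\le1$ and $s<s^*$, then $\mathfrak R_n\asymp n^{-2(1+\alpha)/(2+2\alpha+p/\beta+p/s)}$.*
3. *If $1<s<s^*$ and Condition 1 holds, then $\mathfrak R_n=n^{-(1+\alpha)/(\kappa+\alpha)+o(1)}$.*

The range $1<s<s^*$ is empty if $\beta\le1$ or $p\le2$.

### 3.3. Two stages can be harder than one

**Theorem 3.** *Let $K=2$ and $p_1=p_2=p$, with a binary intermediate covariate. Suppose $1<s<2$ and $p(1-s/\beta)>2+4s$. Then there is $\kappa^+>\kappa$ such that*
$$\mathfrak R_n\ge c\,n^{-(1+\alpha)/(\kappa^++\alpha)}.$$

For $K=1$, Theorem 1 gives the faster rate $n^{-(1+\alpha)/(\kappa+\alpha)}$ with the same parameters.

The mechanism is as follows. With rough propensity scores, information about $g_1$ comes from rare pairs of patients with almost equal covariates. A small, tightly clustered subpopulation can supply most of these pairs. If only that subpopulation visits a certain second-stage state, the contrast in that state is hard to learn, and the error contaminates the pairs.

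## 4. Main methodology

### 4.1. An estimating equation

Define
$$
\tilde Y_t=Y\prod_{j>t}\frac{1+|g_j(H_j)|}{1+A_jg_j(H_j)}.
$$
Backward induction using (2) gives $\mathbb E[\tilde Y_t\mid H_t,A_t]=Q_t(H_t,A_t)$. Consequently, for any function $\gamma$ of $H_t$,
$$
\mathbb E\big[(A_t-e_t)\tilde Y_t(1-A_t\gamma)\mid H_t\big]=\omega_t\,(g_t-\gamma),\qquad \omega_t=\mu_t(1-e_t^2)\ge c.\tag{5}
$$
This is a g-estimation identity of the kind used by Robins (2004). We replace $e_t$ by a combination of other patients' treatments.

### 4.2. Matched sets

A *$u$-matched set* at stage $t$ consists of a leader $i$, other patients $j$, and weights $w_j$ such that
$$
\sum_j|w_j|\le C_1,\qquad \sup_{e\in\mathcal C^s}\Big|e(H_{ti})-\sum_jw_je(H_{tj})\Big|\le C_1u.
$$
Here $C_1$ is a large constant. The *instrument* of the set is $Z_i=A_{ti}-\sum_jw_jA_{tj}$. In the known case, each patient forms a matched set alone, with $Z_i=A_{ti}-e_t(H_{ti})$.

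**Lemma 1.** *Let $u\in(0,1]$ and $N\ge C$. From $N$ independent histories with an arbitrary common law on $\mathcal H_t$, one can construct $J$ disjoint $u$-matched sets such that $\mathbb P(J<cM)\le e^{-cM}$, where*
$$M=\min\{N,\ N^{1+(s\vee1)}u^{p_t/(s\wedge1)}\}.$$

### 4.3. The estimator

Draw $K$ independent Poisson variables with mean $n_0=n/(2K)$, and take disjoint folds of these sizes from the sample. If the sizes sum to more than $n$, return any regime. Otherwise, work backward and use fold $t$ to construct $\hat g_t\in\mathcal G_t$. Let $\hat Y_t$ be $\tilde Y_t$ with $g_j$ replaced by $\hat g_j$ for $j>t$.

**Two kinds of stage.** Call $t$ a *pair stage* if the propensity scores are unknown, $s\le1$, and $p_t>s\kappa$. Otherwise call it a *block stage*. Every stage after a pair stage is a pair stage. If pair stages exist, then $s<s^*<\beta$. For a pair stage put
$$\kappa_t=2\kappa-p_t/s=\kappa_0+(p-p_t)/s\in[\kappa_0,\kappa).$$

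A *level* is a number $u\in\{1,1/2,1/4,\dots\}$. At a pair stage, a level-$u$ *cell* is a dyadic cube times a point of $\mathcal D_t$. Its side is the largest dyadic number at most $cu^{1/s}$. We use the same $c$ at all stages, small enough that members of $\mathcal G_t$ vary by at most $u$ on a cell.

**Test sets.** The class $\mathcal G_t$ has a $u$-net $\mathcal N_u\subset\mathcal G_t$ in supremum norm with $\log|\mathcal N_u|\le Cu^{-p/\beta}$ (Kolmogorov and Tikhomirov, 1959). For a constant $L_t'>4$, let $\mathcal S_u$ consist of the sets $\{\gamma-\gamma'>L_t'u\}$ with $\gamma,\gamma'\in\mathcal N_u$. At a pair stage, replace each set by the union of the level-$u$ cells that meet it. For any $\gamma,\gamma'\in\mathcal G_t$, some $S\in\mathcal S_u$ then satisfies
$$
\{\gamma-\gamma'>(L_t'+2)u\}\subset S\subset\{\gamma-\gamma'>(L_t'-4)u\}.\tag{6}
$$

**Tests.** A test is a triple $(u,S,z)$, where $S\in\mathcal S_u$ and $z$ is an integer at least a large constant $z_0$.

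- At a block stage, put $N=\lceil zu^{-\kappa}\rceil$. If the fold has at least $N$ patients with $H_t\in S$, form matched sets from the first $N$ by Lemma 1, or as singletons in the known case. The test is *active* if this produces at least one set.
- At a pair stage, put $N=zu^{-\kappa_t}$. Pair consecutive patients within each cell of $S$, using weight one. These pairs are $u$-matched sets. The test is *active* if there are at least $N$ pairs.

For an active test with $J$ matched sets, define
$$
T(\gamma)=\frac1J\sum_{\text{leaders }i}Z_i\hat Y_{ti}\{1-A_{ti}\gamma(H_{ti})\}.
$$
Only finitely many tests are active. Let $z(\gamma)$ be the least $z\ge z_0$ such that $|T(\gamma)|\le L_tu$ for every active test $(u,S,z')$ with $z'\ge z$. Choose $\hat g_t$ to minimize $z(\gamma)$ over $\mathcal G_t$. A measurable choice exists because $\mathcal G_t$ is compact and each $T$ is continuous.

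Finally, set $\hat d_t=\operatorname{sign}(\hat g_t)$, with $\operatorname{sign}(0)=1$. The constants $L_t,L_t'$ are fixed in the proof, in backward order.

## 5. Connection to related literature

**Known propensity scores.** The closest results are those of Laha et al. (2024, 2025). Their exponent is the classification exponent of Audibert and Tsybakov (2007), who attain it by searching a net. The known case of Theorem 2 is a routine adaptation of the classification lower bound, and it confirms the minimax conjecture of Laha et al. (2024). Our tests follow the minimum distance idea of Yatracos (1985).

**One stage.** Kennedy et al. (2024) found minimax rates for pointwise treatment effect estimation under conditions on the covariate density. Setting the baseline smoothness to zero in their formulas gives the threshold $s^*$ and the exponent $(\kappa_0+p/s)/2$. Bonvini, Kennedy and Keele (2023) derived the corresponding results for treatment rules under a margin condition, again with conditions on the local design. Hou and Li (2026) study pointwise estimation under rough designs, using local contrasts that cancel polynomials. We do not claim the one-stage estimation exponents as new. Our contribution is the sequential regret theory under arbitrary covariate distributions, including Theorem 3.

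**Close pairs and moment matching.** Close pairs were used by Robins et al. (2008). For variance estimation, Aronow and Lopatto (2026) and Dobriban et al. (2026) combine close pairs with polynomial corrections at a coarser scale. Lemma 1 adapts this idea to arbitrary designs using barycentric spanners (Awerbuch and Kleinberg, 2008). Our lower bound for $s>1$ follows the strategy of Aronow and Lopatto: truncated cardinal polynomials, product representations of their coefficients, and reweighted priors for Poisson samples. We give a self-contained version suited to the two-stage construction.

## 6. Discussion

The rate (1) does not require known propensity scores, and $s^*$ is exactly the smoothness needed to retain it. Several questions remain.

We have not determined the minimax exponent when Condition 1 fails, and Theorem 3 shows that the one-stage formula is not the general answer. For $1<s<s^*$, our bounds leave a subpolynomial gap even under Condition 1. Finally, our estimator uses $\beta$ and $s$ and searches exponentially many sets. An efficient method with the same guarantees would be of practical interest.

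## Supplement A. The upper bound

### A.1. Proof of Lemma 1

Put $\delta=\min\{1,(uN^{s/p_t})^{1/(s\wedge1)}\}$, so that $M=N\delta^{p_t}$. Let $\Phi(x)\in\mathbb R^D$ list the monomials of degree less than $s$.

Partition $\mathcal H_t$ into at most $N/(2D+4)$ parts, each a cube of side $\ell\asymp N^{-1/p_t}$ times a point of $\mathcal D_t$. Within each part, cut the patients into consecutive blocks of size $D+2$ and discard the remainder. This leaves at least $N/(2D+4)$ blocks. Given the part labels, the blocks are independent, and each consists of i.i.d. points.

Since $\delta^{s\wedge1}\ell^s\lesssim u$, it suffices to show that a block contains a matched set with error $O(\delta^{s\wedge1}\ell^s)$ with probability at least $c\delta^{p_t}$. We can then search each block for such a set and apply Chernoff's inequality.

If $s\le1$, divide the cube into $O(\delta^{-p_t})$ subcubes of side at most $\delta\ell$. By Cauchy–Schwarz, two points fall in the same subcube with probability at least $c\delta^{p_t}$. They form the required pair.

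Now let $s>1$. Any finite family of vectors has a linearly independent subfamily that represents all its members with coefficients in $[-1,1]$. To see this, choose a basis of maximal volume in the span and apply Cramer's rule. Hence some fixed index set $I$, with $|I|\le D$, has this property for the vectors $\Phi(x_1),\dots,\Phi(x_{D+2})$ with probability at least $2^{-D-2}$. Fix two indices outside $I$, and call their points $x,x'$.

Condition on $(x_l)_{l\in I}$, with the $\Phi(x_l)$ linearly independent. A linear left inverse provides polynomials $P_l$ of degree less than $s$ such that $\Phi(y)=\sum_{l\in I}P_l(y)\Phi(x_l)$ whenever $\Phi(y)$ is in the span. Let $G$ be the set of such $y$ for which all $|P_l(y)|\le1$.

Partition $G$ according to the signs of the polynomials $P_l-j\delta$, for $l\in I$ and integers $|j|\le1/\delta$. A family of $m$ polynomials of bounded degree in $p_t$ variables has $O(m^{p_t})$ sign vectors in $\{-,0,+\}^m$ (Pollack and Roy, 1993). So there are $O(\delta^{-p_t})$ classes, and each $P_l$ varies by at most $\delta$ on a class.

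By Cauchy–Schwarz, the conditional probability that $x,x'$ lie in one class is at least $c\delta^{p_t}$ times the conditional probability that both lie in $G$. After averaging, it is at least $c\delta^{p_t}$. On this event, consider the functional
$$
\Lambda e=e(x)-e(x')-\sum_{l\in I}\{P_l(x)-P_l(x')\}e(x_l).
$$
It annihilates polynomials of degree less than $s$. Applying it to $y\mapsto y-x'$ gives $|x-x'|\lesssim\delta\ell$. Subtracting from $e\in\mathcal C^s$ its Taylor polynomial at $x'$ then gives $|\Lambda e|\lesssim(\delta\ell)^s+\delta\ell^s\lesssim\delta\ell^s$. ∎

### A.2. Proof of Theorem 1

If Condition 1 fails, replace $\kappa$ throughout by the larger number $p_{K-1}/s$. All stages are then block stages. We first treat the folds as independent Poisson samples.

Write $\Delta_t=\hat g_t-g_t$ and $\chi(\lambda)=\min(\lambda,\lambda^2)$. For a union $S$ of level-$u$ cells at a pair stage, put
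$$
\mathcal M_{t,u}(S)=\sum_{\text{cells }E\subset S}\chi(\lambda_E),\qquad\lambda_E=n_0\mathbb P(H_t\in E).
$$
Say that stage $t$ is *$z$-accurate* if the following hold, with probabilities taken over a new patient.

- **(a)** $\mathbb P(|\Delta_t(H_t)|>v)\le z/(nv^\kappa)$ for all $v>0$.
- **(b)** If $t$ is a pair stage, then for every level $v$, the set $\{|\Delta_t|>(L_t'+2)v\}$ lies in a union $S$ of level-$v$ cells with $\mathcal M_{t,v}(S)\le zv^{-\kappa_t}$.

**Claim.** Condition on the later folds, and suppose all later stages are $z$-accurate for an integer $z\ge z_0$. Then stage $t$ is $Cz$-accurate with probability at least $1-Ce^{-cz}$.

Put $W=(2K)^{-1}\sum_{j>t}|\Delta_j(H_j)|\in[0,1]$. Members of $\mathcal G_j$ are bounded away from $\pm1$, so $|\hat Y_t-\tilde Y_t|\le CW$.

Fix a test $(u,S,z')$ with $z'\ge z$, and write $\mathbb P(S)=\mathbb P(H_t\in S)$. Steps 1 and 2 prove the following statements, outside an event of probability $C\exp(-cz'u^{-p/\beta})$.

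- **(E1)** If the test is active, then $J\ge cz'u^{-\kappa_0}$ and $\sum_{\text{leaders}}W_i\le CuJ$.
- **(E2)** If it is inactive, then $n\mathbb P(S)\le Cz'u^{-\kappa}$. At a pair stage, also $\mathcal M_{t,u}(S)\le Cz'u^{-\kappa_t}$.

**Step 1: block stages.** The number of patients in $S$ is Poisson with mean $n_0\mathbb P(S)$. Outside probability $e^{-cN}$, it is less than $N$ if this mean is at most $N/4$, and at least $N$ if the mean is at least $4N$.

Given that there are enough patients, the first $N$ are i.i.d. from the conditional law given $S$. By (4), the number $M$ in Lemma 1 is at least $z'u^{-\kappa_0}$. This proves (E2) and the first part of (E1). In the known case, simply use $J=N$.

If $t=K$, then $W=0$. If $t<K$ and the propensity scores are unknown, then $p_t\le s\kappa$, so $N^su^{p_t}\ge1$ and $M=N$. Thus $J\ge cN$ whenever $t<K$. We may assume $n_0\mathbb P(S)>N/4$. For $j>t$, property (a) gives
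$$
\mathbb E\big[|\Delta_j(H_j)|\,1[H_t\in S]\big]\le u\mathbb P(S)+\int_u^\infty\frac{z}{nv^\kappa}\,dv\lesssim u\mathbb P(S).
$$
Hence $\mathbb E[W\mid H_t\in S]\lesssim u$. By Hoeffding's inequality, the sum of $W$ over all $N$ patients is at most $CuN$, outside probability $e^{-2Nu^2}$. This completes (E1).

**Step 2: pair stages.** If $U$ is Poisson with mean $\lambda$ and $b\in[0,1]$, then
$$
\mathbb Ee^{-\lfloor U/2\rfloor}\le e^{-c\chi(\lambda)},\qquad \mathbb E(1+2b)^{\lfloor U/2\rfloor}\le e^{Cb\chi(\lambda)}.
$$
For $\lambda\le10$, use $\mathbb P(U\ge2)\ge c\lambda^2$, $(1+2b)^j-1\le b(3^j-1)$, and $\mathbb E[3^{\lfloor U/2\rfloor}-1]\le C\lambda^2$. For $\lambda>10$, use $(U-1)/2\le\lfloor U/2\rfloor\le U$ and the Poisson generating function.

Write $\mathcal M=\mathcal M_{t,u}(S)$. The cells are independent and $e^W\le1+2W$. Therefore
$$
\mathbb P(J<c\mathcal M)\le e^{-c\mathcal M},\qquad
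\mathbb P\Big(\sum_{\text{leaders}}W_i>C\sum_{E\subset S}\chi(\lambda_E)\mathbb E[W\mid H_t\in E]+y\Big)\le e^{-y}.\tag{7}
$$
The second inequality also holds with $W\equiv1$. So, outside probability $Ce^{-cN}$, an inactive test has $\mathcal M\le CN$, and an active test has $\mathcal M\ge cN$ and $J\ge c\mathcal M$.

There are $O(u^{-p_t/s})$ cells. Applying Cauchy–Schwarz to those with $\lambda_E<1$ gives
$$n_0\mathbb P(S)\le\mathcal M+C(u^{-p_t/s}\mathcal M)^{1/2}.$$
Since $\kappa_t<\kappa$ and $\kappa_t+p_t/s=2\kappa$, this proves (E2).

For (E1), assume $\mathcal M\ge cN$. We use three elementary inequalities, valid for $b\in[0,1]$:
$$
b^2\chi(\lambda)\le\chi(b\lambda),\qquad \sum_{i=1}^m\chi(\lambda_i)\le\chi\Big(\sum_{i=1}^m\lambda_i\Big)\le m\sum_{i=1}^m\chi(\lambda_i).
$$
The last follows from Cauchy–Schwarz if all $\lambda_i\le1$, and from the largest term otherwise.

Fix $j>t$ and a level $v\ge u$. Let $S_v$ be the set in (b) at stage $j$, and put $b_E=\mathbb P(H_j\in S_v\mid H_t\in E)$. Only $O(u^{-(p_j-p_t)/s})$ level-$u$ cells of stage $j$ project into any given $E$. Thus
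$$
\sum_{E\subset S}\chi(\lambda_E)b_E^2\lesssim u^{-(p_j-p_t)/s}\mathcal M_{j,u}(S_v)\le u^{-(p_j-p_t)/s}\mathcal M_{j,v}(S_v)\le zu^{-\kappa_t}(u/v)^{\kappa_j}.
$$
The right side is $O(\mathcal M(u/v)^{\kappa_0})$. Cauchy–Schwarz gives $\sum_E\chi(\lambda_E)b_E\lesssim\mathcal M(u/v)^{\kappa_0/2}$.

Now $|\Delta_j|\lesssim u+\sum_{v\ge u}v1_{S_v}$, where the sum is over levels. Since $\kappa_0>2$, we obtain
$$\sum_{E\subset S}\chi(\lambda_E)\mathbb E[W\mid H_t\in E]\lesssim u\mathcal M.$$
Taking $y=uN$ in (7) proves (E1).

**Step 3: concentration.** Condition on the stage-$t$ histories of the fold. The matched sets are then fixed, and different patients are independent. Replace $\hat Y_t$ by $\tilde Y_t$ in $T(\gamma)$. The result is an average of $J$ independent bounded variables. By (5) and the matching property, its mean is within $Cu$ of
$$
\bar T(\gamma)=\frac1J\sum_{\text{leaders}}\omega_t(H_{ti})(g_t-\gamma)(H_{ti}).
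$$
Hoeffding's inequality bounds the probability of a deviation larger than $u$ by $2e^{-cJu^2}$. Under (E1), the replacement changes $T(\gamma)$ by at most $Cu$.

Take a union bound over $\gamma\in\mathcal N_u$ and all tests with $z'\ge z$. For large $z_0$, the total failure probability is at most
$$
\sum_u\sum_{z'\ge z}C\exp\{(C-cz')u^{-p/\beta}\}\le Ce^{-cz}.
$$
Both $T$ and $\bar T$ are Lipschitz in supremum norm. Hence, outside this event, (E2) holds for all these tests, and all active ones satisfy
$$
\sup_{\gamma\in\mathcal G_t}|T(\gamma)-\bar T(\gamma)|\le L_tu.\tag{8}
$$
This fixes $L_t$. It does not depend on $L_t'$, because Steps 1 and 2 are uniform in $S$.

**Step 4: proof of the claim.** Since $\bar T(g_t)=0$, (8) gives $z(\hat g_t)\le z(g_t)\le z$. So $|\bar T(\hat g_t)|\le2L_tu$ for every active test $(u,S,z)$.

Take $S$ as in (6), for either $(\hat g_t,g_t)$ or $(g_t,\hat g_t)$. If its test were active, then $|\bar T(\hat g_t)|\ge c(L_t'-4)u$. Choose $L_t'$ large enough to make this impossible. Both tests are then inactive at every level. Applying (E2) proves (a) and (b) with $Cz$ in place of $z$.

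**Step 5: the regret.** By backward induction, all stages are $Cz$-accurate with probability at least $1-Ce^{-cz}$. The fold sizes sum to more than $n$ with probability at most $e^{-cn}$. This is absorbed when $z\le n$, and for $z>n$ the desired bound is trivial.

If $\hat d_tg_t<0$, then $0<|g_t|\le|\Delta_t|$. By (3), positivity, Assumption B and (a), for every $\epsilon>0$,
$$
V^*-V(\hat d)\lesssim\epsilon^{1+\alpha}+\sum_t\mathbb E\big[|\Delta_t|\,1[|\Delta_t|>\epsilon]\big]\lesssim\epsilon^{1+\alpha}+\frac zn\epsilon^{1-\kappa}.
$$
Take $\epsilon=(z/n)^{1/(\kappa+\alpha)}$ and $z=\lceil C(1+x)\rceil$. Under strong separation, an error requires $|\Delta_t|\ge c$, so (a) bounds the regret by $Cz/n$. ∎

## Supplement B. Proof of Theorem 2

### B.1. A reduction to testing

Let $X$ be the continuous part of $H_K$. For Theorem 2, we let $A_1,\dots,A_{K-1}$ be fair coins independent of everything else. Then $g_t=0$ for $t<K$, and we specify only the law of $(X,A,Y)$, with $A=A_K$. The *target stage* is $K$.

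For Theorem 3, the target stage will be $1$. In both cases, a regime determines a target-stage treatment $d(X)$. By (3), its regret is at least $2\mathbb E[|g|1[d(X)g<0]]$, where $g$ is the target contrast.

For small $\epsilon$, place order $\epsilon^{-p/\beta}$ disjoint cubes of side $C\epsilon^{1/\beta}$ in $[0,1]^p$. Call them *regions*, and call the concentric cubes of half the side their *cores*. If $C$ is large, constants of size at most $11\epsilon$ on the cores extend, by smooth cutoffs, to a function in $\mathcal C^\beta$ that vanishes at the origin. Here and below, we use that the Hölder norm of a sum of disjointly supported functions is at most a constant times the largest of their norms.

Independently in each region, draw a fair sign $\sigma$. Then draw a random *intensity*, a finite measure on trajectories with $X$ in the core. Add mass $2n$ at $X=0$, with fair treatments and no treatment effects, and normalize the total to a probability law. Our intensities will have the following properties, for a number $M$.

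1. Each region has mass at most $CM$, and its $X$-marginal dominates a nonrandom measure of mass $cM$.
2. The target contrast in the region is $\sigma\epsilon$. Every nonzero contrast has absolute value in $[\epsilon,11\epsilon]$.
3. The normalized law satisfies positivity and Assumptions A, C and D.

Let $P^\sigma$ be the law of a Poisson process with one region's random intensity, given $\sigma$.

**Lemma 2.** *Suppose that, for all small $\epsilon$, $\mathrm{TV}(P^+,P^-)\le1/2$ and $M\epsilon^{-p/\beta}\asymp\epsilon^{-k}$, where $k>0$. Then $\mathfrak R_n\gtrsim n^{-(1+\alpha)/(k+\alpha)}$.*

*Proof.* Take $\epsilon=Cn^{-1/(k+\alpha)}$ with $C$ large. The regions then have total probability at most $C_m\epsilon^\alpha$, so Assumption B holds.

A Poisson process with the total intensity has at least $n$ points outside probability $e^{-cn}$. Given the intensity and this event, its first $n$ points in random order are i.i.d. from the normalized law. Apply any estimator to them. The regions are independent, so $\mathbb P(\hat d(x)\ne\sigma)\ge1/4$ for every fixed $x$ in a core. Integrating against the nonrandom measures in property 1 gives
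$$\mathfrak R_n\ge c\epsilon^{1-k}/n-Ce^{-cn}.\qquad∎$$

We will compare point processes through their Janossy densities. With these densities, the law of the event with $k$ points is $1/k!$ times the $k$-point density. Suppose two processes have densities proportional to $(p_k^\pm)_{k\ge0}$, with $p_0^\pm=1$. Their squared Hellinger distance satisfies
$$
\mathrm H^2\le4\sum_{k\ge1}\frac1{k!}\int\frac{(p_k^+-p_k^-)^2}{p_k^++p_k^-}.\tag{9}
$$
This follows by applying $\|f/\|f\|-h/\|h\|\|\le2\|f-h\|/\|f\|$ to the square roots of the densities. We also use $\mathrm{TV}\le\mathrm H$ and the subadditivity of $\mathrm H^2$ over independent components.

### B.2. The known case, and the cases $s\ge s^*$ and $s\le1$

Let $Y=2+B$ with $B\in\{\pm1\}$. Given $F(x,b)\in[1/2,3/2]$, a function $e$ with $|e|\le1/2$, and a small constant $g$, define
$$
m(x)=\frac{F(x,1)-F(x,-1)}{F(x,1)+F(x,-1)},\qquad \mu=\frac{2+m}{1+eg},\qquad \xi(x,b)=\frac{b\,\mu g(1-e^2)}{1+bm}.
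$$
With respect to uniform measure on a finite set of sites $x$ and on $a,b\in\{\pm1\}$, consider the density
$$
F(x,b)\,\{1+a(e(x)+\xi(x,b))\}.\tag{10}
$$
For fixed $x$, it is proportional to $(1+ae)\{1+b(m+\mu g(a-e))\}$. Hence $\mathbb E[A\mid X]=e$ and $\mathbb E[Y\mid X,A]=\mu(1+Ag)$. So its contrast is $g$. Moreover, $|\xi|\le C|g|$.

**The known case and $s\ge s^*$.** Use one site per region, with $F=1$, $e=0$, $g=\sigma\epsilon$, and mass $M=c\epsilon^{-2}$. The Kullback–Leibler divergence between $P^+$ and $P^-$ is $O(M\epsilon^2)$. For small $c$, Lemma 2 applies with $k=\kappa_0$.

**The case $s\le1$, $s<s^*$.** Put $n_c\asymp\epsilon^{p/\beta-p/s}$ sites in each core, with spacing $C\epsilon^{1/s}$. At each site draw an independent fair sign $\omega$. Use $\lambda$ times (10), with $F=1+b\omega/2$, $e=\sigma\tau\omega$ and $g=\sigma\epsilon$. The average of (10) over $\omega$ is
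$$
1+ab\sigma\Big\{\frac\tau2+\epsilon(1-\tau^2)\,\mathbb E_\omega\frac{2+\omega/2}{1+\tau\epsilon\omega}\Big\}.
$$
For small $\epsilon$, the braces vanish at some $\tau\in[-5\epsilon,0]$, by the intermediate value theorem. With a large spacing constant, $e$ extends to a member of $\mathcal C^s$.

The one-point densities now agree, and the $k$-point densities differ by at most $C^k\lambda^k\epsilon$. For $\lambda\le1$, (9) gives $\mathrm H^2\lesssim\lambda^2\epsilon^2$ per site. Choose $\lambda=c\epsilon^{-1}n_c^{-1/2}$, which is at most one because $p/s>\kappa_0$. Lemma 2 applies with $M=n_c\lambda$ and $k=(\kappa_0+p/s)/2$.

### B.3. Priors with matching moments

Fix integers $q\ge4$ and $k_0\ge2$. Constants may now depend on them. For $\bar R\ge R\ge1$, define the sites
$$
\mathcal X=\Big\{\sum_{l=1}^{\bar R}\omega_l(3q)^{-l}:\ \omega_l\in\{0,\dots,q-1\}^p\Big\}\subset[0,1/3]^p.
$$
Let $l(x,x')$ be the first index at which the digits of two sites differ, with $l(x,x)=\infty$. In a list $x_1,\dots,x_k$, call $i$ *crowded* if $\sum_{j\ne i}l(x_i,x_j)>R$.

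Put $\Gamma=q^{-pR}$. For $k\le k_0$ independent uniform sites,
$$
\mathbb P(\text{some }i\text{ is crowded})\le CR^{k_0}\Gamma.\tag{11}
$$
Indeed, we may assume $R\ge k_0$. If $i$ is crowded, there are integers $r_j\ge0$ with sum $R-k+2$ such that $l(x_i,x_j)>r_j$ for all $j\ne i$. Each choice has probability $q^{-p(R-k+2)}$.

We attach marks $b\in\{-1,1,*\}$ to sites and write $v=(x,b)$. The mark $*$ is needed only in Supplement C. Let $\Theta$ consist of the pairs $\theta=(F,e)$, where $F(v)\in[1/2,3/2]$ and $e=\tau P$. Here $P$ is a polynomial of degree less than $k_0$ with coefficients in $\{0,1/k_0,\dots,1\}$.

**Lemma 3.** *Suppose $\tau\le c$ and $\epsilon R^{k_0}(3q)^R\le c\tau$, where $c$ is sufficiently small. For each $\theta$ and $\sigma$, let $\xi_\theta^\sigma(v)$ be bounded by $C\epsilon$ and vanish on the mark $*$. There are countably supported priors $\nu_\pm$ on $\Theta$ for which*
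$$
D_k^\sigma=\int\prod_{i=1}^kF(v_i)\{1+a_i(e(x_i)+\xi_\theta^\sigma(v_i))\}\,d\nu_\sigma
$$
*satisfies $c^k\le D_k^\sigma\le C^k$ and $|D_k^+-D_k^-|\le C^k\tau$ for all $k$. For $k\le k_0$, it also satisfies*
$$
|D_k^+-D_k^-|\le C\epsilon\,1[\text{some }i\text{ with }b_i\ne*\text{ is crowded}].\tag{12}
$$

*Proof.* For a function $\Phi(v_1,\dots,v_k)$, define
$$
\|\Phi\|_\otimes=\inf\Big\{\sum_r|c_r|:\ \Phi=\sum_rc_r\prod_if_{ri}(v_i),\ |f_{ri}|\le1\Big\}.
$$
This norm is submultiplicative under pointwise products.

*Step 1: realizing one moment.* Let $\Phi$ be symmetric and $1\le k\le k_0$. We claim that there is a finitely supported signed measure on functions $F$ with values in $[1/2,3/2]$ that has the following properties. Its total variation is at most $C\|\Phi\|_\otimes$. Its $k$th moment, the integral of $F^{\otimes k}$, is $\Phi$. Its other moments of orders $0,\dots,k_0$ vanish.

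By linearity, it suffices to treat the symmetrization $\Phi$ of $f_1\otimes\dots\otimes f_k$, with $|f_i|\le1$. Put $F_t=t_0+\sum_it_if_i$. The coefficient of $t_1\cdots t_k$ in $F_t^{\otimes j}$ is $k!\,\Phi$ if $j=k$, and zero otherwise.

On polynomials of degree at most $k_0$, this coefficient is a fixed finite linear combination of evaluations in the box $|t_0-1|\le1/4$, $|t_i|\le1/(4k_0)$. This holds because a polynomial vanishing on the box is zero. On the box, $F_t\in[1/2,3/2]$, which proves the claim.

*Step 2: cardinal polynomials.* Suppose $l(x,x')=l<\infty$. Let $r$ be the first coordinate in which the $l$th digits differ, and put
$$A_{x,x'}(y)=\frac{y_r-x_r'}{x_r-x_r'}.$$
We claim that the coefficients of $1[l(x,x')=l]A_{x,x'}$, as functions of $(x,x')$, have norm at most $C(3q)^l$.

The indicator that the first $l-1$ digits agree has norm at most one. Indeed, it is the average of $f(x)f(x')$, where $f$ assigns independent fair signs to the prefixes. Next, there are boundedly many choices for the two $l$th digits. For each choice,
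$$x_r-x_r'=(3q)^{-l}\{j+h(x)-h(x')\},$$
where $j$ is a fixed nonzero integer and $0\le h\le1/3$. By the geometric series, the reciprocal of the braces has norm at most $3$. This proves the claim.

For $k\le k_0$, define
$$L_i(y)=1[i\text{ is not crowded}]\prod_{j\ne i}A_{x_i,x_j}(y).$$
Summing over the possible values of the $l(x_i,x_j)$ shows that the coefficients of $L_i$ have norm at most $CR^{k_0}(3q)^R$. Also, $L_i(x_j)=1[i=j,\ i\text{ is not crowded}]$.

*Step 3: a signed correction.* Fix $\sigma$ and $\theta=(F,\tau P_0)$. For $1\le k\le k_0$, put
$$P_{\mathbf v}=P_0+\tau^{-1}\sum_i\xi_\theta^\sigma(v_i)L_i.$$
Its coefficients are symmetric in $\mathbf v=(v_1,\dots,v_k)$. They differ from those of $P_0$ by at most $C\delta$ in norm, where $\delta=\epsilon R^{k_0}(3q)^R/\tau$.

Let $\Pi_P$ be the tensor-product Lagrange basis on the coefficient grid, indexed by the grid polynomials $P$. Write $E(P)=\prod_i\{1+a_i\tau P(x_i)\}$. This has degree at most $k_0$ in the coefficients of $P$, and $\sum_P\Pi_P=1$. Hence
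$$
E(P_{\mathbf v})-E(P_0)=\sum_{P\ne P_0}\Pi_P(P_{\mathbf v})\{E(P)-E(P_0)\}.
$$
For $P\ne P_0$, we have $\Pi_P(P_0)=0$. Submultiplicativity therefore gives $\|\Pi_P(P_{\mathbf v})\prod_iF(v_i)\|_\otimes\le C\delta$.

Apply Step 1 to this function, obtaining a measure $\mathfrak m_{k,P}$. Writing $[e]$ for the point mass at $e$, set
$$S^\sigma_\theta=\sum_{k=1}^{k_0}\sum_{P\ne P_0}\mathfrak m_{k,P}\otimes([\tau P]-[\tau P_0]).$$
This signed measure on $\Theta$ has zero $F$-marginal. Its total variation is at most $1/8$ if $c$ is small. For $k\le k_0$, the integral of $\prod_iF'(v_i)\{1+a_ie'(x_i)\}$ over $(F',e')$, against $[\theta]+S_\theta^\sigma$, equals
$$
\prod_iF(v_i)\big\{1+a_i\big(e(x_i)+\xi_\theta^\sigma(v_i)1[i\text{ is not crowded}]\big)\big\}.\tag{13}
$$

*Step 4: positive priors.* Regard $S^\pm$ as matrices on the countable set reachable from a fixed $\theta_0$. Put $U=|S^+|+|S^-|$, whose row sums are at most $1/4$. Let $\nu_0$ be the probability measure proportional to $\sum_{j\ge0}[\theta_0](2U)^j$. Then $\nu_0U\le\nu_0/2$. Define
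$$\nu_\sigma=\sum_{j\ge0}\nu_0(-S^\sigma)^j.$$
The $j$th term is bounded in absolute value by $2^{-j}\nu_0$, so $\nu_\sigma\ge0$. Every term with $j\ge1$ has zero $F$-marginal. Thus $\nu_+$ and $\nu_-$ are probability measures with the same $F$-marginal. Since $|e|+|\xi|\le C\tau$, this proves the bounds stated for all $k$.

Finally, $\nu_\sigma(I+S^\sigma)=\nu_0$. So the $\nu_\sigma$-average of (13) does not depend on $\sigma$. Comparing this average with $D_k^\sigma$ proves (12). ∎

### B.4. The case $1<s<s^*$

Here $p/\beta<\kappa<p/s$. Take $\kappa'$ close to $\kappa$. Place in each core $n_c\asymp\epsilon^{p/\beta-\kappa'}$ disjoint *tiles*, which are cubes of side $\ell=\epsilon^{\kappa'/p}$. Put a copy of $\mathcal X$, scaled by $\ell$, in the middle of each tile.

Set $\tau=c\ell^s$. After a smooth cutoff within each tile, the polynomials $e$ define a member of $\mathcal C^s$. Choose the largest $R$ allowed by Lemma 3. With $\vartheta=\log q/\log(3q)$, we have
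$$
\Gamma=\epsilon^{\vartheta(p-s\kappa')+o(1)},\qquad n_c\epsilon^2\Gamma=\epsilon^{(1+s)(\kappa-\kappa')-(1-\vartheta)(p-s\kappa')+o(1)}.\tag{14}
$$

In each tile, use $\lambda$ times (10) with $g=\sigma\epsilon$. Draw $\theta$ independently across tiles from the prior $\nu_\sigma$ of Lemma 3, reweighted by the exponential of the tile's total mass. This reweighting cancels the exponential factor in the Poisson likelihood. The Janossy densities are therefore proportional to $\lambda^kD_k^\sigma$. For $\lambda\le1$, (9), (11) and (12) give
$$
\mathrm H^2(P^+,P^-)\lesssim n_c\big(\epsilon^2R^{k_0}\Gamma+\lambda^{k_0+1}\big).
$$

Fix a small $\zeta>0$, and take $\kappa'=\kappa-\zeta$ and $\lambda=\epsilon^\zeta$. Choose $q$ so large that the second exponent in (14) is positive, and choose $k_0>\kappa/\zeta$. Since $R=O(\log(1/\epsilon))$, the Hellinger distance tends to zero. Lemma 2 applies with $M=n_c\lambda$ and $k=\kappa-2\zeta$. As $\zeta$ is arbitrary, Theorem 2 follows. ∎

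## Supplement C. Proof of Theorem 3

The hypotheses imply $1<s<s^*$ and $\kappa>4+p/\beta$. Write $H_1=X$ and $H_2=(X,A_1,O)$, with $O\in\{0,1\}$. As before, $Y=2+B$.

**Step 1: parameters.** Since $s<2$, we can fix $r_1>1$ and $r_2$ with $(1+s)r_1<r_2<3$. Fix $c_0>0$ with $pc_0<\kappa-4-p/\beta$. Let $\zeta>0$ be sufficiently small in terms of these quantities and $s,p,\beta$.

Use the tiles and the value of $R$ from Section B.4, now with
$$\kappa'=\kappa+r_1\zeta,\qquad\lambda=\epsilon^\zeta.$$
Choose $q$ large and then $k_0>\kappa'/\zeta$. By (14), for small $\epsilon$,
$$
n_c\epsilon^2\Gamma\le\lambda^{-r_2},\qquad\Gamma\le\epsilon^{(p-s\kappa)/4},\qquad n_c\lambda^{k_0+1}\to0.\tag{15}
$$
Choose $R'$ with $q^{-pR'}\asymp\lambda^3$, and let the sites have $\bar R=R+R'$ digits. A *cluster* is a set of sites sharing their first $R$ digits. It has uniform probability $\Gamma$ and is a scaled copy of the site set with $R'$ digits. Finally, put
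$$
\lambda'=\lambda^9,\qquad\tau'=C\epsilon\lambda^{-3},\qquad\rho=\lambda^{-20}/(n_c\epsilon^2).
$$
For small $\zeta$, both $\tau'$ and $\rho$ tend to zero. Since $q^p>3q$, the values $R',\tau'$ satisfy the hypotheses of Lemma 3 with moment order two.

**Step 2: two types of patient.** The type is not observed. Each tile has a parameter $\theta=(F,e)$ as in Section B.4.

*Ordinary patients* have intensity $\lambda$ times (10) for $(X,A_1,B)$, with $g=\sigma\epsilon$. They have $O=0$, and $A_2$ is an independent fair coin.

With probability $\rho$, the tile also contains *clustered patients*, located in one uniformly chosen cluster. On this cluster, take a second parameter $\theta'=(F',e')$ from Lemma 3, with $R',\tau'$ and moment order two. Thus $e'$ is affine. For this application of the lemma, use the function $\xi$ in (10) with the contrast $\gamma_\sigma$ defined by
$$
\frac{1+\gamma_\sigma/2}{1+3\epsilon}=\frac{1+\sigma\epsilon}{1-\sigma\epsilon}.\tag{16}
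$$
For small $\epsilon$, we have $\gamma_\sigma\in[\epsilon,11\epsilon]$. Let $m',\mu'$ be the corresponding quantities from Section B.2, and put $f'(x)=\{F'(x,1)+F'(x,-1)\}/2$.

The clustered patients have $X$-intensity $(\lambda'/\Gamma)F(x,*)f'(x)$ on their cluster, relative to the uniform law on the tile's sites. Their trajectories are generated as follows.

- $A_1$ has mean $e(x)$.
- If $A_1=1$, then $O$ is a fair coin. If $A_1=-1$, then $O=0$.
- If $O=1$, then $(A_2,B)$ follows the conditional law (10) with $(F',e',\gamma_\sigma)$.
- If $O=0$, then $A_2$ is an independent fair coin. The mean of $Y$ is $\mu'$ if $A_1=1$, and $(1+3\epsilon)\mu'$ if $A_1=-1$.

For clustered patients, the first-stage Q-values are $\mu'(1+\gamma_\sigma/2)$ and $\mu'(1+3\epsilon)$. By (16), their contrast is $\sigma\epsilon$.

The type is independent of $A_1$ given $X$, and the types share only the state $O=0$, where $A_2$ has no effect. So the mixed population also has $g_1=\sigma\epsilon$. It has $g_2=\gamma_\sigma O$, $e_1=e$, and $e_2=e'O$.

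Within a tile, start with independent draws of $\theta$, $\theta'$, the cluster, and its presence. Then reweight their joint law by the exponential of the tile's total mass. That mass is $O(\lambda)$, so a cluster is still present with probability $O(\rho)$. Different tiles are independent.

**Step 3: smoothness.** Only $e_2$ needs a new argument. The spatial scale of a cluster is $h=\ell(3q)^{-R}$, and the choice of $R$ gives $h\gtrsim\epsilon\ell^{1-s}$. The affine function $e'$ has size $O(\tau')$ on the cluster and slope $O(\tau'/h)$.

Cut it off smoothly at the larger scale $\ell'=\ell\epsilon^{-c_0}$. For small $\zeta$, its $s$-Hölder norm is then
$$
O\big((\tau'/h)\ell'^{\,1-s}\big)=O\big(\lambda^{-3}\epsilon^{c_0(s-1)}\big)=o(1).
$$
These cutoffs stay inside the region, because $\epsilon^{-pc_0}=o(n_c)$. The expected number of overlapping pairs of cutoffs in a region is at most
$$
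Cn_c\rho^2\epsilon^{-pc_0}=C\lambda^{-40}\epsilon^{-4-pc_0}/n_c=o(1).
$$
If an overlap occurs, delete the clustered intensity from that region. The resulting intensities always satisfy properties 1–3 of Section B.1, with $M=n_c\lambda$. The deletion changes each $P^\sigma$ by $o(1)$ in total variation, so we ignore it in the next step.

**Step 4: comparison of the two laws.** Expand a tile's $k$-point density according to the set $I\subset\{1,\dots,k\}$ of clustered patients. Up to normalization, it is
$$
p_k^\sigma=\sum_Iw_ID_I^\sigma G_I^\sigma.
$$
Here $w_\emptyset=\lambda^k$, and for nonempty $I$,
$$
w_I=\rho\lambda^{k-|I|}\lambda'^{\,|I|}\Gamma^{1-|I|}\,1[(x_i)_{i\in I}\text{ lie in one cluster}],\qquad \int w_I=\rho\lambda^{k-|I|}\lambda'^{\,|I|}.
$$
The factor $D_I^\sigma$ is the moment in Lemma 3, with the mark $*$ on $I$, multiplied by $\prod_{i\notin I}2\cdot1[o_i=0]$. The factor $G_I^\sigma$ is the average over $\theta'$ of a product over $i\in I$. Its $i$th term is $f'(x_i)$ times the conditional density of $(O,A_2,B)$ given $(X,A_1)$, evaluated at observation $i$.

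Both factors lie in $[c^k,C^k]$ on their supports. These supports do not depend on $\sigma$, and they contain all configurations with every $o_i=0$.

To bound the difference in $G_I^\sigma$, replace $\mu'$ by $2+m'$ in the state $O=0$. This changes each term of the product by $O(\epsilon\tau')$. After the replacement, each term is a fixed bounded linear function of the four values of (10) at $x_i$. That linear function does not depend on $\sigma$. Lemma 3 with moment order two therefore gives
$$
|G_I^+-G_I^-|\le C^k\big\{\epsilon\tau'+\epsilon\,1[|I|=2\text{ and the two sites coincide}]+\tau'\,1[|I|\ge3]\big\}.\tag{17}
$$

We apply (9), splitting its numerator over $I$ at the cost of a factor $2^k$. Except in the first case below, we bound the denominator from below by $c^kw_I$. Multiplying by the number $n_c$ of tiles gives five contributions.

*(i) Two ordinary patients.* By (12), the difference vanishes unless they lie in one cluster, which has probability $\Gamma$. Two clustered patients can produce the same observations, so the denominator is at least $c\rho\lambda'^2/\Gamma$. By (15), the contribution is at most a constant times
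$$
\frac{n_c\epsilon^2\lambda^4\Gamma^2}{\rho\lambda'^2}=(n_c\epsilon^2\Gamma)^2\lambda^6\le\lambda^{6-2r_2}\to0.
$$

*(ii) Other terms with $I=\emptyset$ and $k\le k_0$.* The term $k=1$ vanishes. By (11) and (12), the terms with $k\ge3$ contribute
$$O(n_c\epsilon^2\lambda^3R^{k_0}\Gamma)=O(\lambda^{3-r_2}R^{k_0})\to0.$$

*(iii) Differences in $G_I^\sigma$, for $I\ne\emptyset$ and $k\le k_0$.* Two uniform sites in a cluster coincide with probability $O(\lambda^3)$. By (17), the contribution is at most a constant times
$$
n_c\rho\big(\lambda'\epsilon^2\tau'^2+\lambda'^2\epsilon^2\lambda^3+\lambda'^3\tau'^2\big)\lesssim\epsilon^2\lambda^{-17}+\lambda\to0.
$$

*(iv) Differences in $D_I^\sigma$, for $I\ne\emptyset$ and $k\le k_0$.* By (12), some ordinary patient $i$ must be crowded. Then $l(x_i,x_j)>R/k$ for some $j$. Under the measure proportional to $w_I$, the site $x_i$ is uniform and independent of the others. So this event has probability $O(\Gamma^{1/k})$. The contribution is
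$$O\Big(\lambda^{-20}\sum_{k\le k_0}\lambda^k\Gamma^{1/k}\Big).$$
The terms with $k>20$ are $O(\lambda)$. The others tend to zero by (15), for small $\zeta$.

*(v) Terms with $k>k_0$.* These contribute $O(n_c\lambda^{k_0+1})\to0$.

Hence $\mathrm{TV}(P^+,P^-)\to0$. Since $M\epsilon^{-p/\beta}\asymp\epsilon^{-(\kappa'-\zeta)}$, Lemma 2 proves the theorem with
$$\kappa^+=\kappa'-\zeta=\kappa+(r_1-1)\zeta>\kappa.\qquad∎$$
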